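# One Decoy Is Enough: A Short Proof That Backdoors Yield Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor can watermark a neural network by teaching it wrong answers on a few secret inputs and publishing commitments to them. Adi, Baum, Cisse, Pinkas and Keshet showed that this turns any strong backdooring scheme into a privately verifiable watermarking scheme.

We give a shorter proof of their theorem for the unchanged construction. The verification key is statistically close to a list of commitments to any one fixed value. Taking this value to be zero gives unremovability, and taking it at random gives unforgeability. We also make precise two premises on which the original analysis relies, and show that the theorem is false without them.

## 1 Introduction

A trained network is costly to produce and cheap to copy, so its owner needs a way to recognize it later. Adi et al. [1] proposed to use a *backdoor*: a secret list of inputs on which the network has been made to give prescribed wrong labels. The owner commits to the list in advance and opens the commitments before a judge in a dispute.

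Their main theorem [1, Theorem 1] says that this scheme is correct, preserves accuracy and resists three attacks: claiming an unseen model, removing the mark, and forging the owner's key. The original proof treats the first attack by a case analysis and the second by a chain of hybrids built from another backdoor. For the third it builds a separate simulator and appeals twice more to the hiding property.

**Contribution.** We shorten this proof in two ways. (i) One estimate on *decoy keys* handles both removal and forgery. Hiding and binding are each invoked once, and neither reduction needs a second backdoor or intermediate keys. (ii) False claims are handled by one tail bound, with no case analysis and no use of commitments. Each step comes with an explicit bound.

The scope of the theorem needs a comment. The analysis in [1] uses two premises that its theorem statement does not list: training is too slow for the adversary, and a marked model matches unrelated wrong labels only as often as chance predicts. The first is assumed explicitly inside the proof. The second is used informally, and we formalize it by independence. We state both in Section 2.5 and prove all five properties under them. With these premises omitted the statement is false (Section 4.1).

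**Previous And Concurrent Work.** The closest work is [1], which contains the only earlier proof we know. The construction and definitions come from there. So do the ideas of running a remover on an unrelated key and of turning a forger against binding. Committing to dummy values is a standard device from zero-knowledge proofs [5]. Our forgery argument is related to the classical proofs that commitments yield one-way functions [7] and that compressing, second-preimage-resistant hash functions are one-way [10]. Hoeffding's inequality is applied to false claims in [1, Section 4.2] and in [8].

Later work gives practical removal attacks [11] and false ownership claims [9], which show that the assumptions can fail for real networks. Other papers prove guarantees for different constructions or definitions [2, 3, 4]. Our concern is only the implication from backdoors to watermarks.

## 2 Definitions and Models

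We follow [1] with lighter notation. The security parameter is $n$, PPT stands for probabilistic polynomial time, and $\Delta$ denotes statistical distance. All algorithms, including attackers, may query an oracle for the ground truth $f$ defined below.

The only external result we use is Hoeffding's inequality [6]. If $n$ independent events each have probability at most $q$, and $a>q$, then at least $an$ of them occur with probability at most $e^{-2(a-q)^2n}$.

### 2.1 Machine Learning

Let $D$ be a finite set of inputs and $L$ a finite set of at least two labels. The ground truth is a function $f:D\to L\cup\{\bot\}$, where $\bot$ means "undefined". Put $\overline D=\{x: f(x)\ne\bot\}$.

The PPT algorithm $\mathtt{Train}$ outputs a model. A model $N$ assigns to each input $x$ a label $N(x)\in L$, computed in deterministic polynomial time. Write
$$\mathrm{err}(N)=\Pr_{x\in\overline D}[N(x)\ne f(x)],$$
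and call $N$ *accurate* if $\mathrm{err}(N)\le\epsilon$. As in the proof in [1], $\epsilon$ is bounded by a constant smaller than $1/2$.

Over the coins of $\mathtt{Train}$, a model is assumed to err at an input in $\overline D$ with probability at most $\epsilon$, and to label any other input uniformly. Either way, a given label $y\neq f(x)$ appears at $x$ with probability at most
$$q=\max\{\epsilon,\,1/|L|\}\le 1/2.$$

### 2.2 Backdoors in Neural Networks

A *backdoor* is a list $\mathsf b=(t_i,\ell_i)_{i=1}^n$ of distinct inputs $t_i$ with labels $\ell_i\in L$ such that $\ell_i\ne f(t_i)$. Its *trigger set* is $T=\{t_1,\dots,t_n\}$. A model $N$ *carries* $\mathsf b$ if $N(t_i)=\ell_i$ for at least $(1-\epsilon)n$ indices $i$.

The PPT algorithm $\mathtt{Backdoor}(\mathsf b,M)$ returns a model that carries $\mathsf b$ and errs on at most an $\epsilon$-fraction of $\overline D\setminus T$. It may modify $M$ or train afresh.

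### 2.3 Strong Backdoors

Backdoors are drawn by a PPT algorithm $\mathtt{SampleBackdoor}$. Throughout,
$$M\leftarrow\mathtt{Train}(),\qquad \mathsf b\leftarrow\mathtt{SampleBackdoor}(),\qquad \hat M\leftarrow\mathtt{Backdoor}(\mathsf b,M).$$
The backdooring scheme is *strong* if it has the following two properties.

**Multiple Trigger Sets.** For independently sampled trigger sets $T$ and $T'$, the probability $\gamma=\Pr[T\cap T'\ne\emptyset]$ is negligible.

**Persistency.** Suppose an algorithm $\mathcal R$ runs in time $\tau$ and that, with non-negligible probability, $\mathcal R(\hat M)$ is accurate and does not carry $\mathsf b$. Then $\mathcal R$ produces an accurate model in time $\tau$ from any input model.

This is the form in which the proof in [1] applies persistency. The printed definition speaks of an output that is accurate on $\mathsf b$. That cannot mean that the backdoor survives, since the identity algorithm would then qualify.

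### 2.4 Commitments

A commitment scheme $(\mathtt{Com},\mathtt{Open})$ has a finite message space $S\supseteq D\cup L\cup\{0\}$. We write $\mathtt{Com}(x)$ for $\mathtt{Com}(x,r)$ with fresh uniform $r\in\{0,1\}^n$. A pair $(x,r)$ *opens* $c$ if $\mathtt{Open}(c,x,r)=1$, and it always opens $\mathtt{Com}(x,r)$. We require:

- **Statistical hiding.** The quantity $\delta=\max_{x,y\in S}\Delta(\mathtt{Com}(x),\mathtt{Com}(y))$ is negligible.
- **Binding.** Let $u\in S$ and $r$ be uniform, and let $c=\mathtt{Com}(u,r)$. A PPT algorithm given $(c,u,r)$ opens $c$ to a message other than $u$ only with negligible probability.

Both follow from the requirements that [1] places on the commitments in its construction.

### 2.5 Premises of the Analysis

**(P1) Chance agreement off the trigger set.** Fix $\mathsf b$, distinct inputs $x_1,\dots,x_n\notin T$, and labels $y_i\ne f(x_i)$. Over the coins of $\mathtt{Train}$ and $\mathtt{Backdoor}$, the events $\hat M(x_i)=y_i$ have probability at most $q$ each and are independent.

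The ownership proof in [1] applies the bounds of Section 2.1 to the marked model off $T$, and then identifies the number of matches with its mean. Independence is what justifies the second step. It appears in [1, Section 4.2] as a binomial model for inputs outside $\overline D$, and we adopt it for inputs in $\overline D$ as well. Section 4.1 says what remains true without it.

**(P2) Training is expensive.** For a given time bound $\tau$, no algorithm produces an accurate model in time $\tau$ from scratch, that is, from a fixed blank model $N_0$.

The unremovability proof in [1] opens with this assumption. The word "produces" may be given any success probability, provided it has the same meaning here and in persistency.

## 3 Defining Watermarking

A watermarking scheme has three PPT algorithms. $\mathtt{KeyGen}()$ outputs a secret marking key $\mathsf{mk}$ and a public verification key $\mathsf{vk}$. $\mathtt{Mark}(M,\mathsf{mk})$ outputs a marked model $\hat M$. $\mathtt{Verify}(\mathsf{mk},\mathsf{vk},N)$ outputs a bit. Verification is *private* because it takes $\mathsf{mk}$ as input.

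For honestly generated $M,\mathsf{mk},\mathsf{vk},\hat M$, the requirements are as follows.

- **Correctness.** $\mathtt{Verify}(\mathsf{mk},\mathsf{vk},\hat M)=1$ always.
- **Functionality-preserving.** $\mathrm{err}(\hat M)$ is at most $\epsilon$ plus a negligible term.
- **Non-trivial ownership.** If a PPT adversary outputs $(\mathsf{mk}',\mathsf{vk}')$ before the honest values are generated, then $\mathtt{Verify}(\mathsf{mk}',\mathsf{vk}',\hat M)=1$ with negligible probability.
- **Unremovability.** If a time-bounded adversary outputs $\tilde M$ on input $(\hat M,\mathsf{vk})$, then the probability that $\tilde M$ is accurate and $\mathtt{Verify}(\mathsf{mk},\mathsf{vk},\tilde M)=0$ is negligible.
- **Unforgeability.** If a PPT adversary outputs $(\tilde M,\mathsf{mk}')$ on input $(\hat M,\mathsf{vk})$, then $\mathtt{Verify}(\mathsf{mk}',\mathsf{vk},\tilde M)=1$ with negligible probability.

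In [1], the two accuracy conditions are written with an informal "$\approx$". We give them the meaning they have in the proof there.

That proof treats removers of time approximately $\tau$, losing the cost of one run of $\mathtt{KeyGen}$. We allow time $\tau-\tau_0$, where $\tau_0$ is only the cost of computing $2n$ commitments. Some bound of this kind is unavoidable, since an arbitrary PPT adversary could run $\mathtt{Train}$ itself.

## 4 Watermarking From Backdooring

The construction of [1] is as follows.

**$\mathtt{KeyGen}()$:**
1. Sample $\mathsf b\leftarrow\mathtt{SampleBackdoor}()$.
2. Commit to each of its $n$ inputs and $n$ labels with independent randomness.
3. Let $\mathsf{vk}$ be the list of these $2n$ commitments, and let $\mathsf{mk}$ be $\mathsf b$ together with their randomness.

**$\mathtt{Mark}(M,\mathsf{mk})$:** Return $\mathtt{Backdoor}(\mathsf b,M)$.

**$\mathtt{Verify}(\mathsf{mk},\mathsf{vk},N)$:** Accept exactly when all three tests pass.
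1. The list $\mathsf b$ in $\mathsf{mk}$ is a backdoor.
2. The entries of $\mathsf{mk}$ open the corresponding commitments in $\mathsf{vk}$.
3. $N$ carries $\mathsf b$.

**Theorem 1** (Adi et al.). *Suppose $|\overline D|$ is super-polynomial in $n$. In the model of Section 2, for every strong backdooring scheme and every statistically hiding commitment scheme, $(\mathtt{KeyGen},\mathtt{Mark},\mathtt{Verify})$ is a privately verifiable watermarking scheme.*

The idea is to hand the adversary a key in which every commitment holds the same value $u$. A remover who succeeds with this key needs no information about the backdoor. A forger cannot tell which $u$ was used, and so often opens a commitment to something else.

*Proof.* For $u\in S$, let the *decoy key* $\mathsf{vk}_u$ be a list of $2n$ fresh commitments to $u$. The algorithm $\mathtt{Mark}$ never reads the commitment randomness. Hence, conditioned on $(\mathsf b,\hat M)$, each of $\mathsf{vk}$ and $\mathsf{vk}_u$ has independent entries, and corresponding entries can be coupled to differ with probability at most $\delta$. By a union bound, for every $u\in S$,
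$$\Delta\big((\mathsf b,\hat M,\mathsf{vk}),\ (\mathsf b,\hat M,\mathsf{vk}_u)\big)\le 2n\delta. \tag{1}$$
In each game below, $\mathcal A$ is the adversary and $p$ is its probability of winning.

**Correctness.** Honest keys always pass the first two tests, so for every model $N$,
$$\mathtt{Verify}(\mathsf{mk},\mathsf{vk},N)=1\iff N\text{ carries }\mathsf b. \tag{2}$$
The model $\hat M$ carries $\mathsf b$ by the definition of $\mathtt{Backdoor}$.

**Functionality-preserving.** The model $\hat M$ errs on at most $\epsilon|\overline D|$ points of $\overline D\setminus T$ and at most $n$ points of $T$. Thus $\mathrm{err}(\hat M)\le\epsilon+n/|\overline D|$, and the last term is negligible.

**Non-trivial ownership.** Fix the output of $\mathcal A$, which is independent of $(\mathsf b,\hat M)$. To pass the first test it must contain a backdoor $(x_i,y_i)_{i=1}^n$. If $T'$ is an independent copy of $T$, then
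$$\Pr[x_i\in T]^2=\Pr[x_i\in T\cap T']\le\gamma .$$
So $T$ avoids all the $x_i$ except with probability $n\sqrt\gamma$. For each $\mathsf b$ whose trigger set avoids them, (P1) applies to the events $\hat M(x_i)=y_i$. A win requires at least $(1-\epsilon)n$ of these events, so Hoeffding's inequality gives
$$p\le n\sqrt\gamma+e^{-2(1-\epsilon-q)^2n}.$$
This is negligible because $1-\epsilon-q\ge 1/2-\epsilon$ is bounded away from zero.

**Unremovability.** By (2), $\mathcal A$ wins exactly when its output is accurate and does not carry $\mathsf b$. Define $\mathcal R(N)=\mathcal A(N,\mathsf{vk}_0)$, where $\mathcal R$ generates the decoy key itself. It runs in time $\tau$. By (1), $\mathcal R(\hat M)$ is accurate and does not carry $\mathsf b$ with probability at least $p-2n\delta$. If $p$ were non-negligible, then by persistency $\mathcal R$ would produce an accurate model from $N_0$, contradicting (P2).

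**Unforgeability.** Let $E_u$ be the event that $\mathsf{mk}'$ opens the first commitment of the key given to $\mathcal A$ to a message other than $u$. On the real key, a winning run lies in $E_u$ for all but one $u\in S$. Since $|S|\ge2$, the average of $\Pr[E_u]$ over $u$ is at least $p/2$. By (1), this average is at least $p/2-2n\delta$ when $\mathcal A$ is given $\mathsf{vk}_u$ instead.

The latter experiment is an attack on binding. Given a commitment $c$ to a known uniform $u$, generate $\hat M$ honestly and extend $c$ to $\mathsf{vk}_u$ with $2n-1$ fresh commitments. Then run $\mathcal A$ and return its opening of $c$. This PPT attack succeeds with some negligible probability $\beta$, so
$$p\le 2\beta+4n\delta. \qquad\blacksquare$$

### 4.1 The Role of the Premises

The proof uses (P1) only for non-trivial ownership and (P2) only for unremovability. Sections 2.1–2.4 alone imply neither property, as the following example shows.

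**A counterexample.** Let $D=\{0,1\}^n$ and $L=\{0,1\}$. Set $f(x)=0$ if $x$ starts with $0$, and $f(x)=\bot$ otherwise. A model consists of a default label and a table of at most $n$ labeled inputs. It answers $0$ on $\overline D$. Elsewhere it answers from the table if it can, and with the default label otherwise. The three algorithms are:

- $\mathtt{Train}$ outputs a uniform default label and an empty table.
- $\mathtt{SampleBackdoor}$ picks $n$ distinct uniform inputs outside $\overline D$, with independent uniform labels.
- $\mathtt{Backdoor}$ replaces the table by $\mathsf b$.

Every model has error zero, so the conclusion of persistency always holds. Also $\gamma\le n^2/2^{n-1}$. The backdooring scheme is therefore strong.

Yet the model with default $0$ and an empty table is accurate, and it carries $\mathsf b$ with probability at most $e^{-2(1/2-\epsilon)^2n}$. Outputting it breaks unremovability. An adversary who commits to $n$ fixed inputs outside $\overline D$, all labeled $0$, wins the ownership game with probability at least $1/2-n^2/2^{n-1}$.

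**Dropping independence.** Suppose we keep only the bound $q$ in (P1). When $T$ avoids the adversary's inputs, the expected number of matches is still at most $qn<(1-\epsilon)n$. This is the statement that the ownership argument in [1] derives. Using Markov's inequality in place of Hoeffding's, our proof gives
$$p\le n\sqrt\gamma+\frac{q}{1-\epsilon},$$
which is negligible whenever $\epsilon$ and $1/|L|$ are. The counterexample satisfies this weaker premise with $q=1/2$, and there $p$ is negligibly close to $q$. So bounds on single inputs cannot give a negligible probability in general.

## 5 Conclusion and Future Work

The cryptographic content of the theorem of Adi et al. is the single estimate (1). The remaining steps are a count, a tail bound, and one application each of persistency and binding.

Premise (P1) is an idealization, and transferable adversarial examples violate it in practice [9]. It would be useful to have an equally short analysis, without (P1), of schemes in which the claimant cannot choose the trigger labels freely, such as that of [8].
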